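# The Possible Rates of Learning with Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine every rate at which the prioritized risk of Majumdar (2023) can decay in semialgebraic estimation problems on a $k$-letter alphabet, with bounded loss and prior. Apart from the zero, exponential and constant cases, the minimax risk of such a problem is of the order of a power of $n$. The prioritized risk is instead a product of nonnegative rational powers of
$$\frac1n,\quad \frac{\log n}{n\log\log n},\quad \frac{\log n}{n\log\log\log n},\quad\dots,\quad \frac{\log n}{n}.$$
We identify exactly which products occur for each $k$. In particular, for $m\ge2$, the $m$-fold iterated logarithm can appear if and only if $k\ge 2m$. The existing Le Cam, Fano and Assouad bounds for prioritized risk capture at best the power of $n$, and none of the logarithms. Maximum a posteriori estimation with the squared prior always attains the optimal rate.

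## 1. Introduction

How fast can a learner improve when its errors are weighted by prior information? Majumdar (2023) introduced the *prioritized risk*, a minimax risk in which the risk at each parameter is multiplied by the prior at that parameter. That paper adapts the methods of Le Cam, Fano and Assouad to this quantity. It asks whether the dependence on the sample size $n$ can differ from that of the classical risks, as universal learning curves differ from PAC bounds. It also asks for optimal learners, having observed numerically that Bayesian inference improves when the prior is sharpened.

Changing the exponent of $n$ is easy: one can make the prior small where the problem is hard. A sharper question, in the spirit of Bousquet et al. (2021), is which learning curves are possible at all. We answer it for problems that have a finite sample space and are described by polynomial inequalities. These include contingency tables and discrete latent-variable models, with arbitrary singularities.

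**Statement of contributions.**

- We give the complete list of rates for every alphabet size (Sec. 3). It contains a hierarchy of iterated logarithms that never appears for the minimax risk.
- We prove a lower bound that is tight for every finite-alphabet problem, up to constants in the risk and the sample size. We then determine exactly how much the earlier estimation bounds lose in semialgebraic problems (Sec. 4).
- We reduce the rate to a linear program with logarithmic side constraints, and show that each new iterated logarithm costs two letters (Sec. 5).
- We construct a problem with each listed rate, on the smallest possible alphabet (Sec. 6).

## 2. Background: prioritized risk and semialgebraic problems

**Prioritized risk.** A *problem on $k$ letters* consists of distributions $\{P_\theta\}_{\theta\in\Theta}$ on $\mathcal X=\{1,\dots,k\}$, a bounded pseudometric $\rho$ on $\Theta$, and a bounded prior $\pi:\Theta\to\mathbb R_{>0}$. We rescale so that $\rho\le1$ and $\pi\le1$. The prioritized risk is
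$$\mathcal R_n=\inf_{\sigma:\mathcal X^n\to\Theta}\ \sup_{\theta\in\Theta}\ \pi(\theta)\,\mathbb E_{X_1^n\sim P_\theta^n}\,\rho\big(\theta,\sigma(X_1^n)\big).$$
Taking $\pi\equiv1$ gives the minimax risk.

We write $\hat Q$ for the empirical distribution, and $\mathsf H^2(P,Q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, so that $\mathsf H^2\le \mathrm{KL}$. Constants in $O$, $\lesssim$ and $\asymp$ may depend on the problem but not on $n$.

**Semialgebraic problems.** A set is semialgebraic if it is a finite Boolean combination of real polynomial inequalities. A map is semialgebraic if its graph is. A problem is *semialgebraic* if $\Theta$, $\theta\mapsto P_\theta$, $\rho$ and $\pi$ are. We assume no continuity, compactness or identifiability.

We use three published facts.

- **(F1)** Projections of semialgebraic sets are semialgebraic. A semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic there to $Cu^a$, with $C\neq0$ and $a$ rational (Bochnak et al., 1998).
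- **(F2)** A function of $t$ that is first-order definable from real constants, $+$, $\times$, $<$ and $\exp$ has a limit in $[-\infty,\infty]$ as $t\to\infty$ (Wilkie, 1996; van den Dries, 1998).
- **(F3)** For $n$ samples from any $P$ on $k$ letters, $\mathbb E\exp\big(\tfrac n2\mathrm{KL}(\hat Q\|P)\big)\le2^{k-1}$ (Agrawal, 2020).

## 3. Rates of the prioritized risk

### 3.1 Classification

Let $\log_1=\log$ and $\log_{j+1}=\log\circ\log_j$. The *basic rates* are
$$\varepsilon_j(n)=\frac{\log n}{n\log_j n}\quad(j=1,2,\dots),\qquad \varepsilon_\infty(n)=\frac{\log n}{n}.$$
They satisfy $1/n=\varepsilon_1\ll\varepsilon_2\ll\dots\ll\varepsilon_\infty$.

**Theorem 3.1 (All rates).** *Let $k\ge2$. Every semialgebraic problem on $k$ letters satisfies exactly one of the following.*

1. *$\mathcal R_n=0$ for all $n\ge1$.*
2. *$-\log\mathcal R_n\asymp n$.*
3. *$\mathcal R_n\asymp1$.*
4. *For an integer $m\ge0$ and nonnegative rationals $a_1,\dots,a_m,a_\infty$, not all zero,*
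$$\mathcal R_n\asymp\varepsilon_1^{a_1}\cdots\varepsilon_m^{a_m}\,\varepsilon_\infty^{a_\infty},\tag{1}$$
*where*
$$2m+\mathbf 1\{a_\infty>0\}\le k.\tag{2}$$

*Conversely, cases 1–3, and every rate (1) that satisfies (2), occur on $k$ letters. If $\inf\pi>0$, as for the minimax risk, then the rate in case 4 is a pure power of $n$.*

Secs. 4 and 5 prove that the list is exhaustive. Sec. 6 proves the converse.

### 3.2 Implications for learning algorithms

Let $\sigma_2$ return any parameter at which
$$\pi(\theta)^2\prod_{i=1}^nP_\theta(x_i)$$
is at least a quarter of its supremum. This is approximate maximum a posteriori estimation with prior $\pi^2$.

Our upper bounds on $\mathcal R_n$ are all proved for $\sigma_2$. It therefore attains the rate in every case of Theorem 3.1, up to the constant in the exponent in case 2.

### 3.3 Implications for learning problems

Condition (2) gives the following picture.

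| Letters | Possible rates in case 4 |
|---|---|
| 2 | $\varepsilon_1^{a_1}$ or $\varepsilon_\infty^{a_\infty}$ |
| 3 | $\varepsilon_1^{a_1}\varepsilon_\infty^{a_\infty}$ |
| 4 | $\varepsilon_1^{a_1}\varepsilon_\infty^{a_\infty}$ or $\varepsilon_1^{a_1}\varepsilon_2^{a_2}$ |
| 5 | $\varepsilon_1^{a_1}\varepsilon_2^{a_2}\varepsilon_\infty^{a_\infty}$ |

Thus a prior can change the form of a learning curve as well as its exponent. The theorem also excludes familiar rates. No semialgebraic problem, on any finite alphabet, has rate $\sqrt{\log\log n/n}$, $(\log n)^2/n$ or $1/(n\log n)$.

## 4. Lower bounds on prioritized risk: finite alphabets

Proofs for this section and the next are in Appendix A.

### 4.1 Reduction to an asymmetric pair

Define
$$\Omega(t)=\sup_{\theta,\theta',Q}\ \rho(\theta,\theta')\min\Big\{\pi(\theta)e^{-t\,\mathrm{KL}(Q\|P_\theta)},\ \pi(\theta')e^{-t\,\mathrm{KL}(Q\|P_{\theta'})}\Big\},$$
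where $Q$ ranges over distributions on $\mathcal X$.

**Theorem 4.1 (Matching bounds).** *For every problem on $k$ letters, semialgebraic or not,*
$$\tfrac18\,\Omega(2n)\le\mathcal R_n\le2^k\,\Omega(n/2).$$
*The learner $\sigma_2$ achieves the upper bound.*

We next remove $Q$. A *pair* is $(\theta,\theta')$ with $\pi(\theta)\ge\pi(\theta')$ and $\rho(\theta,\theta')>0$. Write $p=P_\theta$ and $p'=P_{\theta'}$, and set
$$s=\pi(\theta')\rho(\theta,\theta'),\qquad \kappa=\frac{\pi(\theta)}{\pi(\theta')},$$
$$h_i=\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2,\qquad B_i=\min\big\{\kappa,\max\{1,p_i'/p_i\}\big\}.$$
Here $0/0=1$, and $c/0=\infty$ for $c>0$. Note that $1\le B_i\le\kappa\le1/s$. With $\sup\emptyset=0$, let
$$W(t)=\sup\big\{s:\ t\,h_i\log(eB_i)\le\log(e\kappa)\ \text{ for all } i\big\}.\tag{3}$$

**Proposition 4.2 (Letter-by-letter form).** *There is $c=c(k)>0$ such that, for all large $t$,*
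$$\Omega(ct)\ge W(t)/e,\qquad \Omega(t)\le\sup_{v\ge0}e^{-v}\,W\Big(\frac{ct}{1+v}\Big).$$
*If $W(t/2)\le CW(t)$ for all $t>0$, then $\mathcal R_n\asymp\Omega(n/2)\asymp W(n)$.*

### 4.2 The power of $n$

Let
$$\omega(u)=\sup\big\{\rho(\theta,\theta')\min\{\pi(\theta),\pi(\theta')\}:\ \mathsf H^2(P_\theta,P_{\theta'})\le u\big\}.$$

**Proposition 4.3.** *A semialgebraic problem is either in one of cases 1–3, or has $\omega(u)\asymp u^a$ as $u\to0$ for a rational $a>0$. In the latter case, $W(t/2)\le CW(t)$ for all $t>0$, and*
$$n^{-a}\lesssim W(n)\asymp\mathcal R_n\lesssim(\log n/n)^a.$$
*If also $\inf\pi>0$, then $\mathcal R_n\asymp n^{-a}$.*

We call the latter case the *polynomial case*. Comparing with (1) shows that $a=a_1+\dots+a_m+a_\infty$.

### 4.3 Limits of the Le Cam, Fano and Assouad bounds

Let $V$ be a uniform index into a finite family $\{\theta_v\}$, and let $\Psi$ be a test based on $n$ samples from $P_{\theta_V}$. Majumdar (2023, Sec. 4) proves two reductions.

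- Suppose the balls of radii $\delta/\pi(\theta_v)$ around the $\theta_v$ are disjoint. Then $\mathcal R_n\ge\delta\inf_\Psi\mathbb P(\Psi\ne V)$. The Le Cam and Fano bounds follow from this.
- Suppose $v$ ranges over a hypercube, and some map $\hat v$ satisfies $\pi(\theta_v)\rho(\theta_v,\theta)\ge2\delta\,\mathrm{Ham}(\hat v(\theta),v)$ for all $v,\theta$. Then $\mathcal R_n\ge2\delta\inf_\Psi\mathbb E\,\mathrm{Ham}(\Psi,V)$. This is the Assouad bound.

**Theorem 4.4.** *In the polynomial case, the supremum of these bounds over all families and all $\delta$ is of order $n^{-a}$.*

These bounds can therefore be improved by exactly the factor
$$(\log n)^{a_\infty}\prod_{j=2}^m\Big(\frac{\log n}{\log_jn}\Big)^{a_j}.$$
They let the prior set the distances between hypotheses, but weigh all testing errors equally. The logarithms arise because errors at a favored hypothesis must be much rarer than errors elsewhere.

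## 5. From semialgebraic sets to iterated logarithms

We now evaluate (3). Fix a nonprincipal ultrafilter $\mathcal U$ on the integers. In this section and its proofs, quantities are sequences indexed by $n$. All statements, including $O$, $o$ and $\asymp$, are understood along $\mathcal U$.

With this convention, any two positive sequences have comparable orders of magnitude. A choice among finitely many options can be taken independent of $n$. Sequences modulo $\mathcal U$ form a field containing $\mathbb R$.

The first lemma is a local form of a known principle: semialgebraic sets look polyhedral on a logarithmic scale. We include a proof of the version we need.

**Lemma 5.1.** *Let $S\subset\mathbb R^d\times\mathbb R_{>0}^N$ be semialgebraic, and let $(y,z)\in S$ be a sequence.*

*(a) There are finitely many $\mu_\alpha\in\mathbb Z_{\ge0}^N$, real rational functions $f_\alpha$, and a constant $C$ with the following properties. The point $u=\log z$ solves the system*
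$$\langle\mu_\alpha,u\rangle\ge\log|f_\alpha(y)|\quad\text{for all }\alpha,$$
*whose right sides are finite. For every solution $u$, there is $(y,\bar z)\in S$ with $\log\bar z_i\le u_i+C$ for all $i$.*

*(b) Suppose that, for every nonzero polynomial $f$, the values $f(y)$ and $f(y')$ are nonzero and have the same sign and order. Then $(y',z')\in S$ for some $z'$ with $z_i'\asymp z_i$ for all $i$.*

*(c) If the field $\mathbb R(y)$ has transcendence degree at most $D$, then the sequences $\log|f|$, for nonzero $f\in\mathbb R(y)$, have at most $D$ distinct unbounded orders of magnitude.*

Now let $S\subset\mathbb R_{>0}^{2+2r}$ be any semialgebraic set of points $(s,\kappa,h,B)$ with $1\le B_i\le\kappa\le1/s$.

- A sequence in $S$ is *admissible* if $nh_i\log(eB_i)=O(\log(e\kappa))$ for $i=1,\dots,r$.
- It is *extremal* if, in addition, $\log(1/s)=O(\log n)$ and every admissible sequence has first coordinate $O(s)$.

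**Proposition 5.2 (Only basic rates occur).**

*(a) If an extremal sequence exists, then either $s\asymp n^{-a}$ for a rational $a$, or some extremal sequence has $\log\kappa\asymp\log n$.*

*(b) Suppose an extremal sequence has $\log\kappa\asymp\log n$, and that its $\log B_i$ have at most $D$ distinct unbounded orders. Then $s\asymp\varepsilon_1^{a_1}\cdots\varepsilon_m^{a_m}\varepsilon_\infty^{a_\infty}$ with nonnegative rational exponents, where*
$$m\le D,\qquad m+\mathbf 1\{a_\infty>0\}\le r.$$

The proof uses the fact that squaring $B_i$, or taking the square root of $\kappa$, preserves admissibility. These operations create slack in the linear system of Lemma 5.1. The slack lets us lower each $\log B_i$ until it is bounded or has the order of an iterated logarithm.

Proposition 5.2 charges one letter for each basic rate. The sharp count also uses the triangle inequality for $\rho$.

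**Proposition 5.3 (Two letters per logarithm).** *In the polynomial case, $W(n)$ has, along $\mathcal U$, the order of a product (1) that satisfies (2).*

*Proof that the list in Theorem 3.1 is exhaustive.* By Proposition 4.3, only the polynomial case remains. Let $g$ be the product from Proposition 5.3. By (F2), $W(t)/g(t)$ has a limit as $t\to\infty$. The limit is positive and finite, because the ratio is of order one along $\mathcal U$. Hence $\mathcal R_n\asymp W(n)\asymp g(n)$ in the ordinary sense. ∎

## 6. Examples

Cases 1–3 occur with two parameters at distance one. Their distributions are, respectively, mutually singular, distinct with overlapping supports, or equal. We turn to case 4.

### 6.1 A coin with a directional prior

Let $P_\theta=\mathrm{Bernoulli}(\frac12+\theta)$ with $0<|\theta|\le\frac14$. The loss is one if the sign of $\theta$ is wrong, and zero otherwise. For rationals $\alpha\ge\beta>0$, put $\pi(\theta)=|\theta|^{2\alpha}$ if $\theta>0$, and $\pi(\theta)=|\theta|^{2\beta}$ if $\theta<0$. Here $h_i\asymp(\theta-\theta')^2$, $B_i\le3$ and $\omega(u)\asymp u^\alpha$.

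If $\alpha=\beta$, the constraint in (3) gives $n\theta^2\lesssim1+\log|\theta/\theta'|$ with $|\theta|\ge|\theta'|$. This forces $\theta'^2\lesssim1/n$, so $\mathcal R_n\asymp n^{-\alpha}$.

If $\alpha>\beta$, the pair $\pm\sqrt{\varepsilon_\infty}$ has $\log\kappa\asymp\log n$. It matches the upper bound of Proposition 4.3, so $\mathcal R_n\asymp(\log n/n)^\alpha$.

### 6.2 A double logarithm on four letters

The learner must decide which of two families generated the data:
$$(0,\ g,\ \sqrt g,\ *)\ \text{ with prior }1,\qquad (z_1,\ z_2,\ \sqrt{z_1},\ *)\ \text{ with prior }z_2.$$
The parameters are small and positive, and $*$ denotes the remaining mass. Proposition 6.1 below gives
$$\mathcal R_n\asymp\frac{\log n}{n\log\log n}.$$

Informally, the first letter exposes the second family unless $z_1\lesssim1/n$. The third letter then leaves only competitors with $g\lesssim1/n$. For these, the count of the second letter has bounded mean, but it still reaches order $\log n/\log\log n$ with probability about $1/n$. Errors that frequent on the favored family are already as large as the learner can afford.

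### 6.3 A problem for every rate

Fix exponents as in Theorem 3.1. The parameter set is a disjoint union of two families, with coordinates $g_1,\dots,g_{m-1}$ and $z_1,\dots,z_m,z_\infty$ respectively. All coordinates lie in $(0,(4k)^{-2}]$. The loss is one between the families and zero within each.

| | First family | Second family |
|---|---|---|
| Letter $A_1$, if $m\ge1$ | $0$ | $z_1$ |
| Letter $A_{j+1}$, $1\le j<m$ | $g_j$ | $z_{j+1}$ |
| Letter $L_j$, $1\le j<m$ | $\sqrt{g_j}$ | $\sqrt{z_j}$ |
| Letter $A_\infty$, if $a_\infty>0$ | $\frac14$ | $\frac14+\sqrt{z_\infty}$ |
| Last letter | remaining mass | remaining mass |
| Prior | $1$ | $z_1^{a_1}\cdots z_m^{a_m}z_\infty^{a_\infty}$ |

This uses $2m+\mathbf 1\{a_\infty>0\}$ letters if $m\ge1$, and two letters if $m=0$. Any further letters get probability zero.

**Proposition 6.1.** *This problem has rate (1).*

The proof is in Appendix A. It completes the proof of Theorem 3.1.

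## 7. Related work

**Prioritized risk and classifications of rates.** The closest work is Majumdar (2023), whose definition and questions we take up. Bousquet et al. (2021) classify universal learning curves for binary classification. Watanabe (2009) uses algebraic geometry to obtain rational exponents in the Bayesian asymptotics of singular models. We know of no earlier classification of weighted minimax rates.

**Moduli and the price of adaptation.** The function $\omega$ is a weighted form of the Hellinger modulus of Donoho and Liu (1991). The change from $1/n$ to $\log n/n$ is the price of adaptation found by Lepski (1990). Brown and Low (1996) and Cai and Low (2005) explain it through asymmetric two-point inequalities, and our lower bound uses the same idea.

For two fixed distributions, Pensia et al. (2024) characterize the sample complexity of testing with unequal errors. The constraint in (3) is a formula of that kind. Our contribution is to optimize it over a model and classify the outcomes. Double logarithms also arise in adaptive nonparametric testing (Spokoiny, 1996), where they count candidate scales and enter with a positive power.

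**Sharpened priors.** Multiplying a log-prior penalty by a constant greater than one is a standard device in minimum-complexity estimation (Barron and Cover, 1991; Zhang, 2006). The learner $\sigma_2$ is of this type.

**Tropical geometry.** Polyhedral descriptions of semialgebraic sets on a logarithmic scale appear in Alessandrini (2013) and Allamigeon et al. (2020). Lemma 5.1(c) is a case of Abhyankar's inequality. Kuhlmann (1994) studies the action of the logarithm on orders of magnitude abstractly. The sign constraints on the exponents in (1), and the count (2), come from the statistical problem.

## 8. Discussion and conclusions

For bounded semialgebraic problems on finite alphabets, Theorem 3.1 settles which rates the prioritized risk can have. The earlier estimation bounds find the correct power of $n$, and Theorem 4.4 identifies the exact factor they miss. One learner, $\sigma_2$, attains all of these rates.

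### 8.1 Future work

We have not treated unbounded priors, infinite sample spaces or losses that fail the triangle inequality. Theorem 4.4 does not cover the generalized Fano inequality that Majumdar (2023, Sec. 5) develops for general losses. We leave open whether that inequality can detect any of the logarithms. The dependence of the constants on $k$ is also open.

## Appendix A. Proofs

We use one observation several times. For distributions $p,p'$ and any letter $i_0$,
$$|p_{i_0}-p'_{i_0}|\le\sum_{i\ne i_0}|p_i-p_i'|\le2\sum_{i\ne i_0}\sqrt{h_i}.$$
Consequently,
$$p_{i_0}\ge\frac1{2k}\quad\Longrightarrow\quad h_{i_0}\le8k^3\max_{i\ne i_0}h_i\quad\text{and}\quad B_{i_0}\le2k.\tag{4}$$

### Proof of Theorem 4.1

*Lower bound.* Fix $\sigma,\theta,\theta',Q$. For every sample, the output of $\sigma$ is at distance at least $\rho(\theta,\theta')/2$ from $\theta$ or from $\theta'$. One of these two events has $Q^n$-probability at least $\frac12$. By symmetry, suppose it is the event $A$ for $\theta$.

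Data processing gives
$$n\,\mathrm{KL}(Q\|P_\theta)\ge\tfrac12\log\frac1{P_\theta^n(A)}-\log2.$$
Thus $P_\theta^n(A)\ge\frac14e^{-2n\mathrm{KL}(Q\|P_\theta)}$. Multiplying by $\pi(\theta)\rho(\theta,\theta')/2$ proves the bound.

*Upper bound.* Put $w(\theta)=\pi(\theta)e^{-\frac n2\mathrm{KL}(\hat Q\|P_\theta)}$. Its square is proportional to $\pi(\theta)^2\prod_iP_\theta(x_i)$. So the output $\hat\theta$ of $\sigma_2$ satisfies $w(\hat\theta)\ge w(\theta)/2$ for all $\theta$. Therefore
$$w(\theta)\rho(\theta,\hat\theta)\le2\min\{w(\theta),w(\hat\theta)\}\,\rho(\theta,\hat\theta)\le2\,\Omega(n/2).$$
Multiply by $e^{\frac n2\mathrm{KL}(\hat Q\|P_\theta)}$, take expectations under $P_\theta^n$, and apply (F3). ∎

### Proof of Proposition 4.2

Let $\varphi(q,p)=q\log(q/p)-q+p$, so that $\mathrm{KL}(Q\|P)=\sum_i\varphi(q_i,p_i)$. With absolute constants,
$$\varphi(q,p)\asymp(\sqrt q-\sqrt p)^2\big(1+\log_+(q/p)\big).\tag{5}$$
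Indeed, the ratio of the two sides depends only on $q/p$. It is continuous and positive, with positive finite limits at $0$, $1$ and $\infty$.

*First inequality.* Take a pair feasible in (3). Set $q_i=p_i$ if $p_i'>\kappa p_i$, and $q_i=p_i'$ otherwise. Letters of the first kind have $B_i=\kappa$, and so $h_i\le1/t$. By (5),
$$\sum_i\varphi(q_i,p_i')\le\frac{Ck}t,\qquad\sum_i\varphi(q_i,p_i)\le\frac{Ck\log(e\kappa)}t.$$

Let $M=\sum_iq_i$. By convexity the first sum is at least $\varphi(M,1)$, so $M\ge\frac12$ for large $t$. For $Q=q/M$ we have
$$\sum_i\varphi(q_i,p_i)=M\,\mathrm{KL}(Q\|p)+\varphi(M,1),$$
and likewise for $p'$. With $c\le1/(2Ck)$, both terms in the minimum defining $\Omega(ct)$ are then at least $\pi(\theta')/e$.

*Second inequality.* Suppose a pair and a distribution $Q$ contribute $se^{-v}>0$ to $\Omega(t)$. Then $v\ge0$, and
$$t\,\mathrm{KL}(Q\|p')\le v,\qquad t\,\mathrm{KL}(Q\|p)\le v+\log\kappa.$$
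Fix a letter $i$.

- If $|\sqrt{q_i}-\sqrt{p_i'}|\ge\sqrt{h_i}/2$, then $th_i\le4v$. Hence $th_i\log(eB_i)\le4v\log(e\kappa)$.
- Otherwise $|\sqrt{q_i}-\sqrt{p_i}|\ge\sqrt{h_i}/2$, and $q_i\ge p_i'/4$ whenever $p_i'>p_i$. By (5), $th_i\log(eB_i)\le C(v+\log\kappa)$.

In both cases $th_i\log(eB_i)\le C(1+v)\log(e\kappa)$. So $s\le W(ct/(1+v))$ for small $c$.

Finally, the doubling condition gives $W(ct/(1+v))\lesssim(1+v)^{C'}W(t)$. The two inequalities then give $\Omega\asymp W$, and Theorem 4.1 applies. ∎

### Proof of Proposition 4.3

For any $Q$, the triangle inequality for $\mathsf H$ gives $\mathsf H^2(p,p')\le4\max\{\mathrm{KL}(Q\|p),\mathrm{KL}(Q\|p')\}$. Since $\rho,\pi\le1$,
$$\Omega(t)\le\sup_{u\ge0}\min\{\omega(u),e^{-tu/4}\}.\tag{6}$$
Also $W(t)\ge\omega(1/t)$, because $B_i\le\kappa$. The function $\omega$ is bounded and semialgebraic, so (F1) leaves three possibilities.

*$\omega$ vanishes near $0$.* By (6), $\Omega$ decays at least exponentially. If some pair has a common letter in its supports, a point mass $Q$ at that letter gives $\Omega(t)\gtrsim e^{-Ct}$. This is case 2. Otherwise $\Omega(t)=0$ for all $t>0$, which is case 1.

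*$\omega$ has a positive limit at $0$.* Then $W\asymp1$, which gives case 3.

*$\omega(u)\asymp u^a$ with $a>0$.* Then
$$t^{-a}\lesssim W(t)\le e\,\Omega(ct)\lesssim(\log t/t)^a.$$
By (F2), $W(2t)/W(t)$ converges. Its limit is positive, since otherwise $W$ would decay faster than every power. As $W$ is positive, nonincreasing and bounded, the doubling condition holds for all $t>0$. Proposition 4.2 gives $\mathcal R_n\asymp W(n)$.

If $\inf\pi>0$, then $\kappa$ is bounded, and so $W(t)\le\omega(C/t)$. ∎

### Proof of Theorem 4.4

Let $\Psi$ choose the index whose distribution is closest to $\hat Q$ in $\mathsf H$. Then
$$\mathsf H^2(P_{\theta_V},P_{\theta_\Psi})\le4\,\mathrm{KL}(\hat Q\|P_{\theta_V}).$$
Write $s_{vw}=\rho(\theta_v,\theta_w)\min\{\pi(\theta_v),\pi(\theta_w)\}$. We have $\omega(u)\le Cu^a$ for all $u\ge0$. So (F3) gives $\mathbb E\,s_{V\Psi}\lesssim n^{-a}$, uniformly over families.

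In the first reduction, each center lies outside the other balls, so $s_{vw}\ge\delta$ for $v\neq w$. In the second, taking $\theta=\theta_v$ gives $\hat v(\theta_v)=v$, and hence $s_{vw}\ge2\delta\,\mathrm{Ham}(v,w)$. Both bounds are therefore at most $\mathbb E\,s_{V\Psi}$.

Conversely, take a pair with $\mathsf H^2\le1/(4n)$ and $s\gtrsim n^{-a}$. Its balls are disjoint for $\delta=s/3$. The total variation distance between its product measures is at most $\sqrt{n\mathsf H^2}\le\frac12$. Le Cam's bound is then at least $\delta/4$. ∎

### Proof of Lemma 5.1

Write $z^g=\prod_iz_i^{g_i}$. Call a set $I$ of coordinates *free* if there is no nonzero $g\in\mathbb Z^I$ with $z^g\asymp|f(y)|$ for a rational function $f$.

Take a maximal free set $I$. For each $i\notin I$, there are a rational function $f_i$ and a vector $g^{(i)}\in\mathbb Z^{I\cup\{i\}}$, with nonzero $i$-th entry, such that
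$$C_0^{-1}\le z^{g^{(i)}}/|f_i(y)|\le C_0.\tag{7}$$
Let $S'$ be the projection onto $(y,z_I)$ of the points of $S$ that satisfy (7). By (F1), membership in $S'$ is determined by the signs of finitely many polynomials $\sum_gc_g(y)z_I^g$.

In each polynomial, discard the terms with $c_g(y)=0$. By freeness, the ratio of any two remaining terms tends to $0$ or $\pm\infty$. So if $T\ge1$ terms remain, one of them is at least $T$ times each of the others in absolute value. That term determines the sign.

(a) These dominance conditions and (7) are linear inequalities in $u=\log z$. Write them as $Au\le c$. The matrix $A$ is integral, and each entry of $c$ has the form $\log|f(y)|$.

If $u$ is any solution, the polynomials have the same signs at $(y,e^{u_I})$ as at $(y,z_I)$. So $(y,e^{u_I})$ lifts to a point $(y,\bar z)\in S$ that satisfies (7). Then $\|\log\bar z-u\|_\infty\le2\log C_0$.

By Farkas' lemma, $u$ is coordinatewise above some solution of $Au\le c$ exactly when
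$$\langle-A^\top w,u\rangle\ge-\langle w,c\rangle\quad\text{for all } w\ge0\text{ with }A^\top w\le0.$$
The cone of such $w$ has finitely many integer generators. They give the required system.

(b) The dominant terms remain dominant at $(y',z_I)$ and keep their signs. Hence $(y',z_I)\in S'$. By (7), its lift has $z_i'\asymp z_i$ for all $i$.

(c) Suppose $D+1$ elements have logarithms of distinct unbounded orders. Then the ratio of any two distinct monomials in them tends to $0$ or $\pm\infty$. So they satisfy no nonzero real polynomial, which contradicts the bound on the transcendence degree. ∎

### Proof of Proposition 5.2

Put $\nu=\log n$. Apply Lemma 5.1(a), with $d=0$, to the coordinates $(1/s,1/\kappa,h,B)$ of the given extremal sequence. Use the variables
$$\xi=\log s,\quad K=\log\kappa,\quad \eta_i=\log h_i,\quad b_i=\log B_i.$$
We obtain a finite system of inequalities
$$\tau\xi+\gamma K\le\langle\lambda,\eta\rangle+\langle\mu,b\rangle+c.\tag{8}$$
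Here $\tau\in\{0,1\}$, the entries of $\gamma,\lambda,\mu$ are nonnegative rationals, and $c$ is a real constant.

Suppose any sequence $(\xi,K,\eta,b)$ with $K,b\ge0$ satisfies (8) and
$$\eta_i\le-\nu+\log(1+K)-\log(1+b_i)+O(1).$$
The lemma then gives an admissible sequence in $S$ with $\bar s\gtrsim e^\xi$ and $\bar\kappa\gtrsim e^K$. By extremality, $\xi\le\log s+O(1)$.

From now on, fix $\xi=\log s$. Call $(K,b)\ge0$ a *solution* if, for some constant $C_1$, system (8) holds with
$$\eta_i=-\nu+\log(1+K)-\log(1+b_i)+C_1.\tag{9}$$
Raising $\eta$ preserves (8), so the given sequence yields a solution. For each inequality, put $E=\langle\lambda,\eta\rangle+c-\tau\xi$. The inequality then reads $E+\langle\mu,b\rangle\ge\gamma K$.

**Step 1: for every solution, some inequality has $\xi=\langle\lambda,\eta\rangle+O(1)$.**

Keep $\eta$ fixed and replace $(K,b)$ by $(K/2,2b)$. The slack of each inequality grows by $\gamma K/2+\langle\mu,b\rangle$.

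If all inequalities with $\tau=1$ now had unbounded slack, we could raise $\xi$ by an unbounded amount. This would contradict extremality. So for one of them, the old slack, $\gamma K$ and $\langle\mu,b\rangle$ are all bounded. This proves the claim.

**Step 2: proof of (a).**

The given sequence has $0\le b_i\le K=O(\nu)$. By (9) and Step 1,
$$\eta_i=-\nu+O(\log(2+K)),\qquad \xi=-a\nu+O(\log(2+K)),$$
with $a$ rational. We are done if $K=O(1)$ or $K\asymp\nu$. So suppose that $K\to\infty$ and $K=o(\nu)$.

Each inequality has $E=e_0\nu+O(\log K)$ for a constant $e_0$. Since $b=o(\nu)$, we have $e_0\ge0$.

Keep $\eta$ fixed, and take a small constant $\delta>0$. Replace each $b_i$ of order $K$ by $\delta\nu$, and replace $K$ by $\delta^2\nu$. Every inequality survives:

- If $\gamma=0$, it survives because $b$ has only increased.
- If $e_0>0$, it survives for small $\delta$.
- If $\gamma>0$ and $e_0=0$, then originally $\langle\mu,b\rangle\ge\gamma K-O(\log K)$. So some $i$ has $\mu_i>0$ and $b_i\asymp K$. For small $\delta$, we have $\mu_i\delta\nu-o(\nu)\ge\gamma\delta^2\nu$.

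Each quantity $\log(1+K)-\log(1+b_i)$ has fallen by at most a constant. After increasing $C_1$, we therefore have a solution with $K\asymp\nu$. It gives an extremal sequence with $\nu\lesssim\log\bar\kappa\le\log(1/\bar s)\lesssim\nu$.

**Step 3: proof of (b).**

Let $\ell_0=\nu-\log\nu$, and let $\ell_j=\log_j\nu$ for $j\ge1$. Then
$$\log\varepsilon_\infty=-\ell_0,\qquad\log\varepsilon_j=-\ell_0-\ell_j.$$
When $K\asymp\nu$, equation (9) becomes $\eta_i=-\ell_0-\log(1+b_i)+O(1)$. If $b_i\asymp\ell_j$, then $\log(1+b_i)=\ell_{j+1}+O(1)$.

We proceed in stages $j=0,1,\dots$. At the start of stage $j$, we have a solution with these properties:

- $K\asymp\nu$.
- There are nonempty disjoint sets $I_0,\dots,I_{j-1}$ with $b_i\asymp\ell_l$ for $i\in I_l$.
- All remaining $b_i$ are $O(\ell_j)$.
- The $b_i$ have at most $D$ distinct unbounded orders.

The given sequence starts stage 0. At stage $j$, split the remaining indices into $I_j$, where $b_i\asymp\ell_j$, and $J$, where $b_i=o(\ell_j)$.

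Halve $K$ and double every $b_i$ with $i\notin J$. Add $\log4$ to $C_1$, so that no $\eta_i$ decreases. Call an inequality *loose* if $\gamma>0$, or if $\mu_i>0$ for some $i\notin J$. Loose inequalities now have slack $\gtrsim\ell_j$.

*Truncating at level $T\ge0$* means replacing $b_i$ by $\min\{b_i,T\}$ for $i\in J$, and recomputing $\eta$ from (9). This can only raise $\eta$, and it lowers $\langle\mu,b\rangle$ by $o(\ell_j)$. So loose inequalities survive every truncation.

For each $n$, truncate at the smallest level $T$ at which all of (8) holds. This minimum exists by continuity. It satisfies $T\le\max_{i\in J}b_i=o(\ell_j)$, with $T=0$ if $J$ is empty. Put
$$L=\begin{cases}\ell_{j+1}&\text{if }I_j\ne\emptyset,\\ \log(2+T)&\text{if }I_j=\emptyset.\end{cases}$$
In both cases $L=o(\ell_j)$. We claim that $T=O(L)$.

Each $\eta_i$ is a fixed linear combination of $\ell_0,\dots,\ell_j$, plus $O(L)$. By Step 1, the same is true of $\xi$, and hence of every $E$. A fixed combination of $\ell_0,\dots,\ell_j$ is either nonnegative or at most $-c'\ell_j$ for some $c'>0$. An inequality that is not loose has $E\ge-\langle\mu,b\rangle=-o(\ell_j)$. It therefore has $E\ge-O(L)$.

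Let $T'=C_2L$ for a large constant $C_2$, and suppose that $T'<T$. Truncate further, at $T'$, and consider an inequality that is not loose. Either none of its variables $b_i$ changes, or one with $\mu_i>0$ now equals $T'$. In the second case, $\mu_iT'\ge-E$. The inequality survives in both cases, contradicting the minimality of $T$. This proves the claim.

Truncation does not increase the number of unbounded orders. It can introduce only the order of $T$, and when it does, the order of $\max_{i\in J}b_i$ disappears.

If $I_j\ne\emptyset$, then $T=O(\ell_{j+1})$, and we start stage $j+1$. If $I_j=\emptyset$, then $T=O(\log(2+T))$, so $T=O(1)$, and we stop with $m=j$. We stop by stage $r$, since the sets $I_l$ are nonempty and disjoint.

At the end, $\eta_i=\log\varepsilon_{l+1}+O(1)$ on $I_l$ for $l<m$, and $\eta_i=\log\varepsilon_\infty+O(1)$ on $J$. Step 1 gives the required product, with
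$$a_{l+1}=\sum_{i\in I_l}\lambda_i,\qquad a_\infty=\sum_{i\in J}\lambda_i.$$
There are $m$ unbounded orders, so $m\le D$. If $a_\infty>0$, then $J\ne\emptyset$. Hence $m+\mathbf 1\{a_\infty>0\}\le r$. ∎

### Proof of Proposition 5.3

Let $S$ consist of the data $(s,\kappa,h,B)$ of all pairs, where each $h_i$ may be replaced by any positive upper bound, and each $B_i$ by any upper bound at most $\kappa$. This set is semialgebraic. By doubling, every admissible sequence has $s=O(W(n))$. So pairs feasible in (3) at $t=n$ with $s\ge W(n)/2$ give an extremal sequence.

Apply Proposition 5.2(a). Its first alternative gives the rate $\varepsilon_1^a$, which satisfies (2). Otherwise, fix an extremal sequence of pairs $(\theta,\theta')$ with $\log\kappa\asymp\nu=\log n$. Writing $\varepsilon=\varepsilon_\infty$, we have $h_i\log(eB_i)=O(\varepsilon)$ for all $i$.

Choose a letter $i_0$ with $p_{i_0}\ge1/k$. Call another letter *rare* if $p_i=O(\varepsilon)$, and *common* otherwise. Rare letters also have $p_i'=O(\varepsilon)$. Let there be $r$ rare and $d$ common letters, so that
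$$k=1+r+d.$$
Let $y(\cdot)\in\mathbb R^d$ list the square roots of the common probabilities. Put $y=y(\theta)$ and $y'=y(\theta')$, so that $\|y-y'\|_\infty=O(\sqrt\varepsilon)$.

We will replace $\theta$ by a nearby parameter for which few orders of $\log B_i$ are needed.

**Step 1: a neighborhood defined by few numbers.**

*Case A: some nonzero real polynomial vanishes at a sequence $y^*$ with $\|y^*-y\|_\infty=O(\sqrt\varepsilon)$.*

Let $\mathcal N$ be the set of parameters whose rare probabilities are at most $C\varepsilon$, and whose vector $y(\cdot)$ is within $C\sqrt\varepsilon$ of $y^*$. For large $C$, it contains $\bar\theta:=\theta$. The field $\mathbb R(y^*,\varepsilon)$ has transcendence degree at most $D:=d$.

*Case B: there is no such polynomial.*

Let $f$ be a nonzero polynomial. On any cube of radius $O(\sqrt\varepsilon)$ around $y$, the polynomial $f$ and its nonzero partial derivatives have no zeros. So $f$ has constant sign there, and $|f|$ is monotone in each coordinate.

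If a univariate polynomial $F$ of bounded degree has $|F|$ nondecreasing on $[-2,2]$, equivalence of norms gives
$$\min_{[-1,1]}|F|=\max_{[-2,-1]}|F|\gtrsim\max_{[-1,1]}|F|.$$
The nonincreasing case is symmetric. Moving from $y$ to $y'$ one coordinate at a time, we find that $f(y')$ has the same sign and order as $f(y)$.

Apply Lemma 5.1(b) to the prior and the nonzero rare probabilities, among parameters with the same zero rare probabilities as $\theta$. It gives $\bar\theta$ with
$$y(\bar\theta)=y',\qquad\pi(\bar\theta)\asymp\pi(\theta),\qquad\bar p_i\asymp p_i\ \text{ for rare } i.$$
Put $y^*=y'$. Let $\mathcal N$ be the set of parameters with $y(\cdot)=y^*$ and rare probabilities at most $C\varepsilon$. For large $C$, it contains $\bar\theta$. The field $\mathbb R(y^*,\varepsilon)$ has transcendence degree at most $D:=d+1$.

**Step 2: choosing a parameter in $\mathcal N$.**

Let $G$ be the set of rare letters with $np_i'\to\infty$. For $i\in G$ we have $p_i'\le\kappa p_i$, since otherwise $B_i=\kappa$ and $p_i'\le4h_i=O(1/n)$.

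It follows that $p_i'\log_+(p_i'/p_i)=O(\varepsilon)$. This is immediate if $p_i'\le4p_i$, and otherwise it follows from $h_i\ge p_i'/4$. Also $p_i'\log(\varepsilon/p_i')\le\varepsilon$. Hence $u_i:=\log(C\varepsilon/\bar p_i)\ge0$ satisfies
$$p_i'(1+u_i)=O(\varepsilon),\qquad u_i=o(\nu)\qquad(i\in G).\tag{10}$$
Put $u_0=\log(1/\pi(\bar\theta))$.

Apply Lemma 5.1(a), with parameters $(y^*,\varepsilon)$, to the vectors
$$\big(1/\pi(\tilde\theta),\ (C\varepsilon/\tilde p_i)_{i\in G}\big),$$
where $\tilde\theta\in\mathcal N$ has $\tilde p_i>0$ on $G$. We obtain a system $\langle\mu_\alpha,u\rangle\ge c_\alpha$ solved by $u$, with $c_\alpha=\log|f_\alpha(y^*,\varepsilon)|$. Define
$$v_0=u_0+\tfrac12\log\kappa,\qquad v_i=\max\big(\{0\}\cup\{c_\alpha:\ 0<c_\alpha=O(u_i)\}\big)\quad(i\in G).$$
Then $v_i=O(u_i)$ for $i\in G$. Moreover, $v$ solves the system:

- An inequality that involves coordinate $0$ gains order $\nu$ and loses $o(\nu)$.
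- Any other inequality with $c_\alpha\le0$ is trivial.
- In the remaining case, some $i\in G$ has $\mu_{\alpha i}\ge1$ and $c_\alpha=O(u_i)$. Thus $v_i\ge c_\alpha$.

So there is $\tilde\theta\in\mathcal N$ with
$$\pi(\tilde\theta)\gtrsim\sqrt\kappa\,\pi(\theta'),\qquad \varepsilon/\tilde p_i=O(e^{v_i})\quad(i\in G).$$

**Step 3: the pair $(\tilde\theta,\theta')$ is extremal.**

By the definition of $\mathcal N$ and (4), $\mathsf H^2(P_\theta,P_{\tilde\theta})=O(\varepsilon)$. In particular, $\tilde p_{i_0}\ge1/(2k)$. Since $s\gtrsim n^{-a}$,
$$\sqrt\kappa\,\pi(\theta')\rho(\theta,\tilde\theta)\lesssim\omega(O(\varepsilon))\lesssim(\log n)^a\,\pi(\theta')\rho(\theta,\theta').$$
As $\kappa$ grows polynomially, $\rho(\theta,\tilde\theta)=o(\rho(\theta,\theta'))$. By the triangle inequality, the new pair has $\tilde s\asymp s$. It also has $\log\tilde\kappa\asymp\nu$.

We may represent the new pair in $S$ as follows.

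- For $i_0$, common letters, and rare letters with $\tilde p_i\ge p_i'$, take $h_i=O(\varepsilon)$ and $B_i=O(1)$.
- For the other rare letters outside $G$, take $h_i=O(1/n)$ and $B_i=\tilde\kappa$.
- For the other letters of $G$, take $h_i=p_i'$ and $B_i=C'e^{v_i}$. This is at most $\tilde\kappa$, because $v_i=o(\nu)$.

By (10), this sequence is admissible, and hence extremal. Only rare letters have unbounded $\log B_i$. Each unbounded $\log B_i$ has the order of $\log(1/\varepsilon)$ or of some $c_\alpha$. By Lemma 5.1(c), there are at most $\min\{r,D\}$ such orders.

**Step 4: counting letters.**

In Case A, Proposition 5.2(b) gives a product with $m\le\min\{r,d\}$. Hence $k\ge2m+1$.

In Case B, restrict $S$ to pairs that agree on all common letters and have $p_{i_0}\ge1/(2k)$. Keep only $s$, $\kappa$ and the coordinates of the $r$ rare letters. By (4), admissible sequences in this smaller set still have first coordinate $O(W(n))$. So the new pair is extremal there.

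Proposition 5.2(b) now gives $m\le d+1$ and $m+\mathbf 1\{a_\infty>0\}\le r$. Adding these inequalities gives (2). ∎

### Proof of Proposition 6.1

Every pair takes $\theta$ from the first family and $\theta'$ from the second. So $s=1/\kappa=\prod_jz_j^{a_j}$, where the product includes $j=\infty$. The last letter has probability at least $\frac12$. By (4), its constraint follows from the others up to a constant factor in $t$. Below, basic rates are evaluated at $t$.

*Lower bound.* Take $z_j=\varepsilon_j$ for all $j$, including $j=\infty$, and take $g_j=z_j$. Then $\log\kappa\asymp\log t$. The quantity $h_i\log(eB_i)$ is

- $0$ for the letters $L_j$;
- $\varepsilon_1\log(e\kappa)$ for $A_1$;
- at most $\varepsilon_{j+1}\log(e\varepsilon_{j+1}/\varepsilon_j)\le\varepsilon_{j+1}(1+\log_{j+1}t)$ for $A_{j+1}$;
- $O(\varepsilon_\infty)$ for $A_\infty$.

Each is $O(\varepsilon_\infty)=O(\log(e\kappa)/t)$. Hence $W(ct)\ge\prod_j\varepsilon_j^{a_j}$ for some $c>0$.

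*Upper bound.* Take a pair feasible in (3). We may assume $s\ge\prod_j\varepsilon_j^{a_j}$. Then $\log(e\kappa)=O(\log t)$, so $h_i\log(eB_i)=O(\varepsilon_\infty)$ for all $i$.

The letter $A_\infty$, if present, gives $z_\infty=O(\varepsilon_\infty)$. The letter $A_1$ has $B=\kappa$, and so gives $z_1\le1/t=\varepsilon_1$.

Suppose $z_j=O(\varepsilon_j)$ for some $j<m$. The letter $L_j$ gives $|g_j^{1/4}-z_j^{1/4}|=O(\sqrt{\varepsilon_\infty})$. Therefore
$$g_j=O(z_j+\varepsilon_\infty^2)=O(\varepsilon_j).$$
If $z_{j+1}\ge\varepsilon_{j+1}$, then $z_{j+1}/g_j\gtrsim\log_jt/\log_{j+1}t$. For large $t$, the letter $A_{j+1}$ then has $h\ge z_{j+1}/4$. Either $B=\kappa$, in which case $h\le1/t$, or $\log(eB)\gtrsim\log_{j+1}t$. In both cases $z_{j+1}=O(\varepsilon_{j+1})$.

By induction, $s=O(\prod_j\varepsilon_j^{a_j})$. Thus $W\asymp\prod_j\varepsilon_j^{a_j}$. This satisfies the doubling condition, and Proposition 4.2 gives (1). ∎
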